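# A short convergence proof for the MHS hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mtagulwa, Kaelo, Diphofu and Kaisara state that their MHS conjugate gradient method, with the strong Wolfe line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof under the same assumptions. If the gradients stayed away from zero, the inner product of the iterate with the unit search direction would eventually grow by at least a fixed amount at every iteration. This is impossible in a bounded set. The proof needs no upper estimate for the gradient, the update parameter or the length of the search direction.

**Mathematics Subject Classification 2000:** 90C06, 90C30, 65K05

**Keywords:** Conjugate gradient, Global convergence, Strong Wolfe conditions, Powell restart.

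## 1. INTRODUCTION

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and bounded below, with gradient $g$. A conjugate gradient (CG) method for the problem

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1}$$

moves along search directions $d_k$ according to

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The step size $\alpha_k>0$ is required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{3}$$

where $0<\delta<\sigma<1$. The classical direction is $d_k=-g_k+\beta_kd_{k-1}$, and the choice of Hestenes and Stiefel [6] is

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

The standard analysis of such methods for nonconvex $f$ is due to Gilbert and Nocedal [4]. It treats sufficient descent methods whose parameters are nonnegative and have Property (\*), which roughly means that $\beta_k$ is bounded and is small after a short step. Assuming that the gradients stay away from zero, they first show that the unit directions change slowly. They then estimate the growth of $\|d_k\|$ to find blocks of iterations containing many long steps. Finally, they show that a sufficiently long block of this kind cannot fit in a bounded level set. Hager and Zhang [5] used a variant of this scheme for their own method. Narushima et al. [8] adapted it to a family of three-term directions that includes the projected direction considered below.

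More recently, Mtagulwa et al. [7] introduced a restarted hybrid called the MHS method. Their main result [7, Theorem 3.4] asserts that $\liminf_{k\to\infty}\|g_k\|=0$ under (3), provided the level set is bounded and $g$ is Lipschitz continuous near it. Their argument passes through a uniform lower bound on $\alpha_k$, whose justification is incomplete (see Section 4).

In this paper, we prove that theorem under its original assumptions. We retain the idea of slowly changing directions from [4], but obtain it by comparing the norms of the two sides of the recurrence. The restart test makes the growth estimate unnecessary, and one telescoping identity replaces the blocks. Section 2 recalls the method, Section 3 contains the whole proof, and Section 4 compares it with the earlier arguments.

## 2. THE MHS HYBRID CONJUGATE GRADIENT METHOD

The method has three ingredients. The first is a projected direction, of the form used by Zhang et al. [10] and Cheng [1]. The second is the test of Powell [9], which restarts the iteration when consecutive gradients are far from orthogonal. The third is a switch between $\beta_k^{HS}$ and the parameter of Dai and Wen [3],

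$$\beta_k^{DHS}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad m>1.$$

Specifically, Mtagulwa et al. [7] take

$$\beta_k=\begin{cases}\beta_k^{HS},&\text{if }|g_k^Tg_{k-1}|\le\|g_k\|^2,\\ \beta_k^{DHS},&\text{otherwise.}\end{cases} \tag{4}$$

We call the index $k$ a *restart* if $k=0$ or

$$|g_k^Tg_{k-1}|\ge\tfrac12\|g_k\|^2. \tag{5}$$

At a restart, $d_k=-g_k$. At every other index,

$$d_k+g_k=\beta_k\left(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k\right), \tag{6}$$

which is formula (9) of [7] rearranged. The second branch of (4) is selected only when (5) holds, so it never affects the iterates.

**Algorithm 1** (MHS method [7])

1. Choose $x_0\in\mathbb{R}^n$, $0<\delta<\sigma<1$, $m>1$ and $\varepsilon\ge0$. Put $k=0$.
2. Terminate if $\|g_k\|\le\varepsilon$.
3. Put $d_k=-g_k$ if $k$ is a restart. Otherwise obtain $d_k$ from (4) and (6).
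4. Find $\alpha_k>0$ satisfying (3), with $x_{k+1}$ given by (2).
5. Increase $k$ by one and return to Step 2.

The further restriction $\sigma\le0.9$ made in [7] will not be needed. As usual, the analysis concerns runs that do not terminate, so $g_k\ne0$ for all $k$.

## 3. GLOBAL CONVERGENCE OF THE MHS METHOD

The hypotheses are those of [7].

**ASSUMPTION 3.1.** The set $\Omega=\{x\in\mathbb{R}^n: f(x)\le f(x_0)\}$ is bounded.

**ASSUMPTION 3.2.** There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighbourhood of $\Omega$.

We first record what follows directly from the definitions.

**LEMMA 3.1.** *Algorithm 1 gives $g_k^Td_k=-\|g_k\|^2$ for every $k$. If $k$ is not a restart, then $\beta_k>0$ and $\|y_{k-1}\|>\frac12\|g_k\|$.*

PROOF. We use induction on $k$. At a restart, including $k=0$, the claim is immediate. Otherwise (5) fails, so $\beta_k=\beta_k^{HS}$ and

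$$g_k^Ty_{k-1}=\|g_k\|^2-g_k^Tg_{k-1}>\tfrac12\|g_k\|^2.$$

The Cauchy–Schwarz inequality gives the bound on $\|y_{k-1}\|$. By (3) and the induction hypothesis, $d_{k-1}^Ty_{k-1}\ge(1-\sigma)\|g_{k-1}\|^2>0$, so $\beta_k$ is well defined and positive. The right side of (6) is orthogonal to $g_k$, whence $g_k^Td_k=-\|g_k\|^2$. $\square$

In particular $d_k\neq0$. Define the unit direction, the step length and the rate of descent by

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\alpha_k\|d_k\|,\qquad c_k=-g_k^Tu_k=\frac{\|g_k\|^2}{\|d_k\|}>0.$$

Then $x_{k+1}=x_k+\ell_ku_k$, and (3) becomes

$$f(x_k)-f(x_{k+1})\ge\delta\ell_kc_k,\qquad |g_{k+1}^Tu_k|\le\sigma c_k. \tag{7}$$

The next lemma is a weak form of Zoutendijk's condition [11]. We include its standard proof.

**LEMMA 3.2.** *Under Assumptions 3.1 and 3.2, all iterates lie in $\Omega$ and $c_k\to0$.*

PROOF. By (7), the values $f(x_k)$ decrease, so $x_k\in\Omega$. Being bounded below, these values converge. The second inequality in (7) gives $(1-\sigma)c_k\le y_k^Tu_k\le L\ell_k$. Hence

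$$\frac{\delta(1-\sigma)}{L}\,c_k^2\le\delta\ell_kc_k\le f(x_k)-f(x_{k+1})\to0.\qquad\square$$

**THEOREM 3.3.** *Under Assumptions 3.1 and 3.2, every nonterminating run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, the algorithm terminates whenever $\varepsilon>0$.*

PROOF. Suppose instead that $\|g_k\|\ge r>0$ for all $k$. At a restart, $c_k=\|g_k\|\ge r$. Since $c_k\to0$, there are only finitely many restarts. Let $k$ lie beyond the last one. Lemma 3.1 gives

$$L\ell_{k-1}\ge\|y_{k-1}\|>r/2. \tag{8}$$

Dividing (6) by $\|d_k\|$, we get

$$u_k+\frac{c_k}{\|g_k\|^2}\,g_k=\lambda_k\left(u_{k-1}-\frac{g_k^Tu_{k-1}}{\|g_k\|^2}\,g_k\right),\qquad \lambda_k=\beta_k\frac{\|d_{k-1}\|}{\|d_k\|}\ge0. \tag{9}$$

The multiple of $g_k$ on the left has norm at most $c_k/r$. By (7), the one inside the parentheses has norm at most $\sigma c_{k-1}/r$. Both tend to zero. Since $u_k$ and $u_{k-1}$ are unit vectors, taking norms in (9) shows that $\lambda_k\to1$. Then (9) itself gives $u_k-u_{k-1}\to0$.

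The sequence $\{x_k\}$ is bounded, so $x_k^T(u_k-u_{k-1})\to0$. Using $x_k-x_{k-1}=\ell_{k-1}u_{k-1}$ and (8), we obtain

$$x_k^Tu_k-x_{k-1}^Tu_{k-1}=\ell_{k-1}+x_k^T(u_k-u_{k-1})\ge\frac{r}{4L} \tag{10}$$

for all large $k$. Thus $x_k^Tu_k\to\infty$, which is impossible because $x_k^Tu_k\le\|x_k\|$. $\square$

## 4. COMPARISON WITH EARLIER PROOFS

The argument in [7] first proves $0\le\beta_k\le2\|g_k\|^2/d_{k-1}^Ty_{k-1}$. Assuming $\|g_k\|\ge r$, it then bounds $\beta_k$ by a constant, asserts that $\inf_k\alpha_k>0$, and deduces that $\|d_k\|$ is bounded, contrary to Zoutendijk's condition.

To support the assertion about $\alpha_k$, two sequences of positive threshold step sizes are introduced in [7, (18) and (19)]. Their infima are said to be positive, but no estimate uniform in $k$ is given. The usual estimate

$$\alpha_k\ge\frac{(1-\sigma)\|g_k\|^2}{L\|d_k\|^2}$$

would supply one only if $\|d_k\|$ were already known to be bounded. Moreover, (3) and $\|g_k\|\ge r$ give $\delta r^2\sum_k\alpha_k\le f(x_0)-\inf f$, so $\alpha_k\to0$. The asserted bound therefore carries the whole difficulty of the theorem. Section 3 uses instead the bound (8) on the length $\alpha_k\|d_k\|$, which comes directly from the restart test.

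The closest complete arguments we know are those following the Gilbert–Nocedal scheme [4; 5; 8]. Table I compares the ingredients.

**Table I.** Ingredients of the convergence arguments

| Ingredient | Argument of [7] | Scheme of [4] | Section 3 |
|---|---|---|---|
| Upper bounds on $\lVert g_k\rVert$ and $\beta_k$ | yes | yes | no |
| Upper estimate for $\lVert d_k\rVert$ | yes | yes | no |
| Uniform lower bound on $\alpha_k$ | yes | no | no |
| Property (\*) | no | yes | no |
| Counting long steps in blocks | no | yes | no |
| Zoutendijk's condition | $\sum c_k^2<\infty$ | $\sum c_k^2<\infty$ | only $c_k\to0$ |
| Changes $u_k-u_{k-1}$ | not used | square summable | only tend to zero |
| Restart test exploited | no | no | yes |

Part of the saving comes from the restart test, which the scheme of [4] does not assume, so we do not recover the results for unrestarted methods. Convergence in the presence of Powell's test was studied by Dai and Yuan [2] for the Beale–Powell algorithm, and we claim no priority for observation (8). The remaining savings come from (9), which uses only the sign of $\beta_k$, and from (10), which compares only consecutive iterations.

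### 4.1. Application to other update parameters

The same proof covers every nonnegative update parameter, and it does not really need a Lipschitz constant.

**COROLLARY 4.1.** *Let $f$ be continuously differentiable and let Assumption 3.1 hold. In Algorithm 1, replace (4) by arbitrary numbers $\beta_k\ge0$, and replace $\frac12$ in (5) by a fixed $\nu\in(0,1)$. Then every nonterminating run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

PROOF. The identity $g_k^Td_k=-\|g_k\|^2$ holds for any $\beta_k$, so (7) holds and $x_k\in\Omega$. The gradient is uniformly continuous on the compact set $\Omega$. Hence, for each $\eta>0$, there is $\omega(\eta)>0$ such that $\|y_k\|\ge\eta$ implies $\ell_k\ge\omega(\eta)$.

If $c_k\ge\eta$, then (7) gives $\|y_k\|\ge(1-\sigma)\eta$, and so $f$ decreases at that step by at least $\delta\eta\,\omega((1-\sigma)\eta)$. This can happen only finitely often. Therefore $c_k\to0$.

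Now suppose that $\|g_k\|\ge r>0$ for all $k$. As before, there are finitely many restarts. After the last one, $g_k^Ty_{k-1}>(1-\nu)\|g_k\|^2$, so $\ell_{k-1}\ge\omega((1-\nu)r)$. With this in place of (8), the proof of Theorem 3.3 goes through, the lower bound in (10) being $\frac12\omega((1-\nu)r)$. $\square$

## 5. CONCLUSION

We have proved the convergence theorem of [7] for the MHS method with the strong Wolfe line search, assuming a bounded level set and a Lipschitz continuous gradient. If the theorem failed, the step lengths would stay bounded away from zero while the angles between consecutive steps tended to zero. Identity (10) shows that no bounded sequence behaves in this way.
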